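# Keeping Redundant Tasks Beats Early Cancellation at Every Load in (n,k) Fork-Join Systems with New-Worse-Than-Used Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A job that needs any $k$ of $n$ tasks can keep its redundant tasks until $k$ of them finish, or cancel them once $k$ have started. We prove that keeping them is better whenever task service times are i.i.d. and new-worse-than-used, a class that contains all log-convex tails. For every $n$, $k$ and arrival sequence, the two systems can be coupled so that the first never holds more jobs than the second. Among continuous distributions, this class is exactly the one for which the statement holds.

We also study forking to $r$ random servers. With log-convex tails, Poisson arrivals and load below one, keeping the tasks gives stochastically smaller latency in the limit $n\to\infty$, for fixed $r$ and $k$. With continuous new-better-than-used service times, early cancellation loses at most the maximum of $k$ service times, for every $n$ and $r$. Finally, two counterexamples show that maximum redundancy need not be optimal for coded jobs with log-convex tails, and that a conjecture of Joshi, Soljanin and Wornell on the best number of servers to fork to is false.

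## 1. INTRODUCTION

### 1.1 Motivation

A file stored with an $(n,k)$ erasure code can be read from any $k$ of $n$ servers. Requesting it from all $n$ finds the servers that become free first. It also protects the read against a slow server, provided the extra requests are allowed to run. That protection uses server time that later jobs need, so a designer must decide when to cancel.

Joshi, Soljanin and Wornell [1] related this decision to the shape of the service time tail. For log-convex tails, they showed that keeping the redundant tasks uses no more server time on average than canceling early. They inferred that early cancellation is then always worse [1, Section 7.3]. However, a cost comparison orders latencies only near capacity, and neither system has a known latency formula for general $k$.

We prove the comparison at every load, without computing either latency. The obstacle for $k>1$ is that a job needs $k$ *different* servers. A fork-join system can complete many tasks without completing a job, because a few servers run ahead of the others. A deterministic packing lemma shows that early cancellation always suffers at least as much from this effect.

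### 1.2 Organization of this Work

Section 2 defines the systems, Section 3 reviews earlier work, and Section 4 introduces the tools. Sections 5 and 6 give the comparisons in Table I. Section 7 gives the counterexamples, and Section 8 lists what remains open. The longer proofs are in Appendices A–C.

**Table I.** Comparisons proved in this paper. Each holds for every $k$.

| | New-worse-than-used service | New-better-than-used service |
|---|---|---|
| **Forking to all $n$ servers** | Keeping is better for all arrivals (Theorem 1) | Canceling early loses at most $X_{k:k}$ (Theorem 3) |
| **Forking to $r$ random servers** | Keeping is better for log-convex tails, Poisson arrivals, $\rho<1$ and $n\to\infty$ (Theorem 4) | Canceling early loses at most $X_{k:k}$ (Theorem 3) |

## 2. SYSTEM MODEL

### 2.1 Fork-Join Model and its Variants

There are $n$ servers, each with a first-come first-served queue that is initially empty. Jobs arrive at times $0\le a_1\le a_2\le\cdots$. This sequence is finite or tends to infinity. Random arrivals that are independent of the service times are covered by conditioning.

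Task service times are i.i.d. copies of $X>0$, with tail $\bar F(x)=\Pr(X>x)$. The tail is continuous, except where the counterexamples specify otherwise. We write $X_{k:r}$ for the $k$th smallest of $r$ independent copies. Cancellation is instantaneous.

Job $j$ places one task at each server of a set $R_j$ of size $r\ge k$, chosen uniformly and independently. *Full forking* means $r=n$. Let $W_{ij}$ be the time at which server $i$ is free of jobs $1,\dots,j$, with $W_{i0}=0$. For every server $i$, put
$$S_{ij}=\max(W_{i,j-1},a_j),\qquad Z_{ij}=S_{ij}+X_{ij}.$$

**Definition 1 (Fork-join system, FJ).** A job leaves when $k$ of its tasks finish, and its other tasks are then canceled. Its departure time $D_j$ is the $k$th smallest of $(Z_{ij})_{i\in R_j}$, and
$$W_{ij}=\max\{S_{ij},\min(Z_{ij},D_j)\},\qquad i\in R_j. \tag{1}$$

**Definition 2 (Fork-early-cancel system, EC).** Once $k$ tasks of a job have started, the others are canceled. The job therefore uses the $k$ servers of $R_j$ with the smallest $W_{i,j-1}$. These servers have $W_{ij}=Z_{ij}$, and $D_j$ is the largest of these $k$ values.

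In both systems, all other servers keep $W_{ij}=W_{i,j-1}$. Definition 2 prefers the servers that have been idle longest, and we break initial ties by index. The choice among idle servers does not affect the law of the departure times.

The $(n,r_f,r,k)$ system of [1] interpolates between the two. It forks to $r_f$ random servers, retains the first $r$ tasks to start, and waits for $k$ of them.

### 2.2 Latency Metrics

The latency of job $j$ is $T_j=D_j-a_j$, and $N(t)$ is the number of jobs present at time $t$. Jobs may leave out of order, so we write $D_{(j)}$ for the time of the $j$th departure. We write $A\le_{st}B$ when $\Pr(A>t)\le\Pr(B>t)$ for all $t$.

## 3. PREVIOUS WORK AND MAIN CONTRIBUTIONS

### 3.1 Related Previous Work

***Replicated jobs.*** Koole and Righter [2] proved that full replication is optimal when $k=1$ and service is new-worse-than-used. Sun, Koksal and Shroff [3] obtained optimality results and additive gaps for replicated tasks under such aging assumptions. Raaijmakers and Borst [4] studied the corresponding stability regions.

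***Coded jobs with exponential service.*** The $(n,k)$ fork-join system is due to Joshi, Liu and Soljanin [5]. With full forking, EC is the MDS queue of [6]. Shah, Lee and Ramchandran [7] proved that sending every job to all servers is optimal for all $k$ when service is exponential.

***Coded jobs with general service.*** The non-exponential theorems of [7] require $k=1$ and high load. That paper reports similar behavior in simulations for $k>1$. The bounds in [1] cover all $k$, but do not order the two systems at intermediate loads.

***Large systems.*** Hellemans and Van Houdt [8] derived the limiting workload equation for EC with $k=1$. Asymptotic independence of workloads was proved by Shneer and Stolyar [9] for EC, and by Stolyar [10] for FJ under conditions that hold here.

### 3.2 Main Contributions

The main result is Theorem 1. For new-worse-than-used service, it compares the fully forked systems for every $n$, $k$ and arrival sequence. To our knowledge, earlier comparisons of this kind required $k=1$ or exponential service.

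Two results show where the theorem stops. Its assumption on the service time cannot be weakened (Theorem 2). Its conclusion cannot be strengthened to optimality among all policies (Theorem 5), although optimality holds in the settings of [2] and [7].

Theorems 3 and 4 treat partial forking under the assumptions in Table I. Theorem 6 disproves the conjecture of [1, Section 8.2].

## 4. PRELIMINARY CONCEPTS

### 4.1 Aging of the Service Time

**Definition 3.** $X$ is *new-worse-than-used* (NWU) if $\bar F(x+y)\ge\bar F(x)\bar F(y)$ for all $x,y\ge0$. It is *new-better-than-used* (NBU) if the reverse inequality holds.

Log-convex tails are NWU, and log-concave tails are NBU. If $X$ is NWU, its cumulative hazard $\Lambda=-\log\bar F$ is finite and satisfies
$$\Lambda(u+x)-\Lambda(u)\le\Lambda(x). \tag{2}$$
Put $\Lambda^{-1}(e)=\inf\{x:\Lambda(x)\ge e\}$. If $E$ is a unit exponential, then $\Lambda^{-1}(E)$ has the law of $X$.

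### 4.2 First-Fit Packing

A *word* is a sequence of server names, called *letters*. We pack a word into bins $1,2,\dots$, one letter at a time. Each letter goes into the first bin that has fewer than $k$ letters and does not already contain that name. A bin with $k$ letters is *full*.

Let $h$ be the number of full bins. Define the *pointer* $p_i$ so that the next letter $i$ would go into bin $p_i+1$. Call $i$ a *leader* if $p_i>h$.

**Lemma 1.** *The full bins are $1,\dots,h$, and the non-full bins containing $i$ are $h+1,\dots,p_i$. There are at most $k-1$ leaders, so $h=\min_i p_i$. Appending a letter changes $p$ by a monotone map that commutes with adding a constant to all coordinates.*

*Proof.* Use induction on the length of the word. The leaders are exactly the names in bin $h+1$. Appending $i$ increases $p_i$ by one. If this creates a $k$th leader, bin $h+1$ fills and every pointer still equal to $h$ rises to $h+1$. Otherwise nothing else changes.

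In both cases, the update adds one to $p_i$ and then raises every coordinate to at least the $k$th largest coordinate. This map has the stated properties. ∎

## 5. FULL FORKING WITHOUT AND WITH EARLY CANCELLATION

### 5.1 Latency Comparison

**Theorem 1.** *Let $X$ be NWU, let $1\le k\le r=n$, and fix any arrival sequence. FJ and EC can be constructed on one probability space so that, almost surely,*
$$D^{FJ}_j\le D^{EC}_{(j)}\quad\text{for all }j.$$
*In particular, $N^{FJ}(t)\le N^{EC}(t)$ for all $t$.*

**Corollary 1.** *Under the same assumptions, for every $m$ and every nondecreasing convex $g$,*
$$\sum_{j\le m}\mathbb E\,g(T^{FJ}_j)\le\sum_{j\le m}\mathbb E\,g(T^{EC}_j).$$

*Proof.* Sort the EC departure times of the first $m$ jobs and reassign them in order of arrival. By convexity, this does not increase $\sum_j g(D_j-a_j)$. The $j$th sorted time is at least $D^{EC}_{(j)}\ge D_j^{FJ}$. ∎

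Thus, averaged over jobs, FJ has no larger mean latency and no larger higher moments, at every load.

The proof of Theorem 1 runs EC and packs its task completions into bins. The bins then play the role of fork-join jobs. The following deterministic lemma, proved in Appendix A, says that the bins fill early enough and never use work done before their jobs arrive.

**Lemma 2 (Packing).** *Consider a run of EC with $r=n$ and no simultaneous completions. At any time, let $\sigma$ list the servers in the order of their task completions so far. Let $h$ and $p$ describe the packing of $\sigma$. Then:*

1. *At most $h$ jobs have left.*
2. *If server $i$ is busy, job $p_i+1$ has arrived.*

*Proof of Theorem 1.* We adapt the total hazard construction of reliability theory [11]. Take independent unit exponentials $E_{ij}$, and run FJ with service times $X_{ij}=\Lambda^{-1}(E_{ij})$.

**Constructing EC.** While the age of a task rises from $u$ to $u'$, its server accumulates hazard $\Lambda(u')-\Lambda(u)$. An idle server accumulates none. Pack the completions as they occur, and let $w_{ij}$ be the first time that $p_i\ge j$, with $w_{i0}=0$. Use the following rule:

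> While $p_i=j-1$, server $i$ completes its current task when the hazard it has accumulated since $w_{i,j-1}$ reaches $E_{ij}$.

This produces a system with the law of EC. Indeed, in EC, conditionally on the history up to any completion, the hazards that the servers must still accumulate before their next completions are independent unit exponentials.

The same holds in our construction, by induction on completions. A server whose pointer has not moved has an exponential excess, by memorylessness. A server whose pointer has moved uses a new $E_{ij}$. Hence the time and server of the next completion have the same conditional law in both constructions. Since $\Lambda$ is continuous, simultaneous completions have probability zero.

**Bounding the FJ service times.** Let $d_j$ be the time at which bin $j$ fills. By Lemma 2(1), $d_j\le D^{EC}_{(j)}$. Put $s_{ij}=\max(w_{i,j-1},a_j)$.

Suppose $i$ belongs to bin $j$, so its letter occurs at time $w_{ij}$. Between $w_{i,j-1}$ and $w_{ij}$, server $i$ works on just one task, because EC never cancels a running task. By Lemma 2(2), it does none of this work before $a_j$. Inequality (2) gives $E_{ij}\le\Lambda(w_{ij}-s_{ij})$, and therefore
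$$s_{ij}+X_{ij}\le w_{ij}\le d_j\qquad(i\text{ in bin }j). \tag{3}$$
For a server outside bin $j$, we have $w_{ij}=d_j\ge s_{ij}$.

**Comparing the systems.** Assume $W^{FJ}_{i,j-1}\le w_{i,j-1}$ for all $i$, which is true for $j=1$. Then $S^{FJ}_{ij}\le s_{ij}$. By (3), the $k$ servers in bin $j$ have $Z^{FJ}_{ij}\le w_{ij}\le d_j$, so $D^{FJ}_j\le d_j$.

Equation (1) now gives $W^{FJ}_{ij}\le w_{ij}$ for servers both inside and outside bin $j$. By induction, $D^{FJ}_j\le d_j\le D^{EC}_{(j)}$ for all $j$. ∎

**Remark 1.** The proof never relabels servers. It also applies when each server has its own NWU distribution, provided EC prefers the servers idle longest, as in Definition 2.

### 5.2 Necessity of the Assumption

**Theorem 2.** *Let $\bar F$ be continuous, $k=1$ and $r=n\ge2$. If the coupling in Theorem 1 exists for $n+1$ jobs arriving at time zero, then $X$ is NWU.*

*Proof.* The first departure has the law of $X_{1:n}$ in both systems. The two times are ordered, so they are almost surely equal. Condition on their common value $y$ and compare the times until the second departure:
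$$\bar F(x)^n\le \bar F(x)\left(\frac{\bar F(y+x)}{\bar F(y)}\right)^{n-1}.$$
By continuity, $\bar F(x+y)\ge\bar F(x)\bar F(y)$ for all $x$ and all $y$ in the support of $X$.

For any other $y$ with $\bar F(y)>0$, let $y'$ be the first support point above $y$. Then
$$\bar F(x+y)\ge\bar F(x+y')\ge\bar F(x)\bar F(y')=\bar F(x)\bar F(y).$$
The case $\bar F(y)=0$ is trivial. ∎

## 6. PARTIAL FORKING

Both results in this section follow from tracking the potential finishing times $Z_{ij}$. Cancellation replaces the remaining service time of a running task by a fresh one, and aging determines whether that helps. The proofs are in Appendix B.

### 6.1 New-Better-Than-Used Service

**Theorem 3.** *Let $X$ be continuous and NBU, let $k\le r\le n$, and fix any arrival sequence. Let $B_j$ be the time at which the last of the $k$ tasks of job $j$ starts in EC. Then $B_j\le_{st}D^{FJ}_j$. Consequently,*
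$$T^{EC}_j\le_{st}T^{FJ}_j+X_{k:k},$$
*where the two terms on the right are independent.*

The possible loss from early cancellation is therefore bounded independently of $n$, $r$ and the load. Exponential service is both NWU and NBU. With full forking, the mean latency of EC then exceeds that of FJ by an amount between $0$ and $(1+\frac12+\dots+\frac1k)\mathbb E X$, after averaging over jobs.

### 6.2 Log-Convex Service in Large Systems

Let arrivals be Poisson with rate $\lambda$. Put $\mu=\mathbb EX$ and $\rho=\lambda k\mu/n$.

**Theorem 4.** *Let $\bar F$ be log-convex with $\mu<\infty$. Fix $k\le r$ and $0<\rho<1$, and let $n\to\infty$. The stationary latencies of FJ and EC converge in distribution, and their limits satisfy*
$$T^{FJ}_\infty\le_{st}T^{EC}_\infty.$$

In this regime, every latency percentile is at least as good when the redundant tasks are kept.

## 7. LIMITS OF MAXIMUM REDUNDANCY

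### 7.1 Keeping Every Task

In view of [2], [7] and Theorem 1, one might expect full redundancy to be optimal for all $k$ when the tail is log-convex. This is false. A server that is ahead can gain by skipping a job that the others are likely to finish quickly.

**Theorem 5.** *Let $k=4$ and let $n$ be sufficiently large. There is a mixture of two exponentials for which the following holds. For three jobs arriving at time zero, some policy has strictly smaller mean latency than fully forked FJ. The policy uses only past observations, and differs from FJ only by sometimes discarding one task before it starts.*

### 7.2 Forking to the Largest Number of Servers

The strategy in [1, Section 8.2] seeks $r_f$ and $r$ that minimize mean latency, subject to a cost budget and to $r_f\le r_{\max}$. Its authors conjecture that $r_f=r_{\max}$ is optimal. When the cost budget does not bind, this choice can lose an arbitrarily large factor in capacity, even after optimizing $r$.

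**Theorem 6.** *For every $K>2$, there are an even $n$ and a two-point service distribution such that:*

1. *Every $(n,n,r,1)$ system has long-run throughput at most $2$.*
2. *The $(n,n/2,n/2,1)$ system has finite mean latency under Poisson arrivals of rate $K$.*

Forking widely makes the retained replicas start together, which is wasteful when service is usually constant. Both proofs are in Appendix C.

## 8. CONCLUDING REMARKS

For full forking and continuous service times, NWU is the exact condition under which the coupling of Theorem 1 exists for all codes and arrival sequences.

Two questions remain open. We have not proved the NWU comparison for partial forking at finite $n$. We have also not shown that $r=n$ is the best fixed choice in the $(n,n,r,k)$ family. Theorem 5 does not exclude this, because its policy is adaptive.

## APPENDIX A. PROOF OF THE PACKING LEMMA

**EC is itself a packing.** Let $\sigma'$ be the word $1,2,\dots,n$ followed by $\sigma$. Let $h'$ and $p'$ describe its packing. The $m$th occurrence of $i$ in $\sigma'$ marks the time at which server $i$ becomes available for its $m$th task. We claim that this task belongs to job $j$ exactly when that letter lies in bin $j$.

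Among the letters not placed in earlier bins, first-fit puts into bin $j$ the first $k$ with distinct names. By induction on $j$, the first such letter of server $i$ occurs at time $W_{i,j-1}$. So first-fit makes the choice in Definition 2, which proves the claim.

Call the last occurrence of each name in $\sigma'$ *open*. A job has left exactly when its bin is full and contains no open letter.

**The two packings stay close.** Write $n=ak+b$, with $a\ge1$ and $0\le b<k$. When $\sigma$ is empty, $p_i=0$ and $a\le p_i'\le\lceil n/k\rceil$. Both words then receive the same letters. By Lemma 1, at all times
$$a\le p_i'-p_i\le\lceil n/k\rceil\qquad\text{for all }i. \tag{4}$$
Taking minima shows that $h'-h$ is $a$ or $a+1$, and that the second case requires $b\ge1$.

**Proof of (1).** It suffices to find $h'-h$ full bins of $\sigma'$ that contain open letters.

*Case $h'=h+a$.* At least $n-k+1$ servers are not leaders for $\sigma'$. Their open letters lie in full bins. They occupy at least $\lceil(n-k+1)/k\rceil=a$ bins, as required.

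*Case $h'=h+a+1$.* One of the $k$ servers in bin $h'$ is not a leader for $\sigma'$, so this bin contains an open letter. We need $a$ more such bins.

First count the letters in non-full bins:
$$\sum_i(p_i-h)-\sum_i(p'_i-h')=(|\sigma|-kh)-(|\sigma|+n-kh')=k-b.$$
The contribution of server $i$ to the left side is $a+1-(p_i'-p_i)$, which is $0$ or $1$ by (4). Thus exactly $k-b$ servers have $p_i'-p_i=a$. Each has $p_i\ge h'-a=h+1$, so each is a leader for $\sigma$.

Let $Q$ be the $n-k$ servers absent from bin $h'$. Just before that bin filled, every $i\in Q$ had $p_i'=h'-1$, and hence $p_i\le h$ by (4). Just after it filled, (4) forced the packing of $\sigma$ to have $h$ full bins already. At that moment, every $i\in Q$ therefore had $p_i=h$ and $p_i'=h'$.

Neither packing has filled a bin since. If $i\in Q$ has occurred $m\ge1$ more times, it now has $p_i=h+m$ and $p_i'=h'+m$. It is then a leader for $\sigma$ with $p_i'-p_i=a+1$. There are at most $k-1$ leaders, and $k-b$ of them have difference $a$. So at most $b-1$ members of $Q$ have occurred again.

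The remaining members of $Q$ number at least $n-k-(b-1)=(a-1)k+1$. Their open letters lie in bins before $h'$, and occupy at least $a$ of those bins. This proves (1).

**Proof of (2).** Let server $i$ be busy. If $p_i=h$, at least $kh+1$ tasks have started. Each job starts at most $k$ tasks, so job $h+1$ has arrived.

If $p_i>h$, then $p_i$ has not changed since the last occurrence of $i$ in $\sigma$. Just after that occurrence, $p_i'$ was the index of the bin of $\sigma'$ that received the letter. By (4), this index was at least $p_i+1$. It is the index of the job that server $i$ is now serving, so job $p_i+1$ has arrived. ∎

## APPENDIX B. PROOFS FOR PARTIAL FORKING

In FJ, call the $k$ sampled servers that complete a job's tasks its *winners*.

*Proof of Theorem 3.* Let $Z^j=(Z^{FJ}_{ij})_{i\le n}$ and $S^j=(S^{EC}_{ij})_{i\le n}$. Write $U\preceq V$ if $\mathbb Ef(U)\le\mathbb Ef(V)$ for every bounded, measurable, symmetric, nondecreasing $f$. We show that $S^j\preceq Z^j$ for all $j$. This is clear for $j=1$.

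Let $L_j$ be the following random map. Choose $r$ coordinates uniformly, add independent copies of $X$ to the $k$ smallest of them, and raise every coordinate to at least $a_{j+1}$. Then $S^{j+1}=L_jS^j$. The map preserves $\preceq$, as one sees by sorting both vectors and using the same ranks and increments.

In FJ, condition on all $S_{ij}$, on $R_j$, and on the winners and their finishing times. These determine $D_j$ and $U_i=\max(W_{ij},a_j)$. The other coordinates of $Z^j$ remain independent. There are three cases:

- A winner has $Z_{ij}=U_i$.
- A server that does not start the task has $Z_{ij}$ distributed as $U_i+X$.
- A server whose task is canceled in service has $U_i=D_j$. The difference $Z_{ij}-U_i$ is a residual service time, which is stochastically at most $X$ by NBU.

Thus, conditionally, coordinate $i$ of $L_jZ^j$ is stochastically at most
$$\max(U_i+X,a_{j+1})\le\max(U_i,a_{j+1})+X.$$
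The right side has the conditional law of $Z_{i,j+1}$. Both vectors have conditionally independent coordinates, so $L_jZ^j\preceq Z^{j+1}$. This completes the induction.

The probability that the $k$th smallest of $r$ random coordinates exceeds $t$ is a symmetric nondecreasing function of the vector. Hence $B_j\le_{st}D_j^{FJ}$. Finally, $D_j^{EC}$ is at most $B_j$ plus the largest of the job's $k$ service times, which are independent of $B_j$. ∎

*Proof of Theorem 4.* Let $V_i$ be the workload of server $i$ seen by an arriving job, and let $V_i^+$ be its workload just afterward. Put $Z_i=V_i+X_i$. We use two published results, both for fixed $r$, $k$ and $\lambda/n$.

- If $\rho<1$, EC is stable, and the stationary workloads of $r$ servers converge in distribution to i.i.d. finite variables [9, Section 5.2, Theorem 1 and Corollary 2].
- The same holds for FJ if it is *inherently subcritical* [10, Theorems 5.1 and 15.2]. This means that $\lambda/n$ times the supremum, over workload vectors, of the mean work added by a job is less than one.

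**The effect of one FJ job.** For bounded $\varphi$, put $\psi(z)=\int_0^z\varphi$ and $\Psi(v)=\mathbb E\psi(v+X)$. Given the workloads, $\Psi(V_i^+)-\Psi(V_i)$ has the same mean as $\Psi(V_i^+)-\psi(Z_i)$.

Condition further on the winners and their finishing times, and hence on the latency $T$. The conditional mean of $\Psi(V_i^+)-\psi(Z_i)$ is
$$\begin{cases}
\int_0^\infty\bar F(x)\varphi(Z_i+x)\,dx&\text{for a winner},\\[2pt]
0&\text{for a task that never starts},\\[2pt]
-\int_0^\infty\delta_u(x)\varphi(T+x)\,dx&\text{for a task canceled at age }u,
\end{cases} \tag{5}$$
where
$$\delta_u(x)=\frac{\bar F(u+x)}{\bar F(u)}-\bar F(x)=\bar F(x)\left[\frac{\bar F(u+x)}{\bar F(u)\bar F(x)}-1\right].$$
By log-convexity, the bracket is nonnegative and nondecreasing in $x$. Together with NWU, this gives
$$\delta_u(t+x)\ge\bar F(t)\,\delta_u(x)\ge0. \tag{6}$$
Taking $\varphi=1$ shows that a job adds mean work at most $k\mu$, whatever the workloads. So FJ is inherently subcritical.

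**Stationary balance.** Let $V$ be the workload of a uniformly chosen server. For a Lipschitz, piecewise continuously differentiable $\Psi$, both systems satisfy
$$n\,\mathbb E[\Psi'(V);V>0]=\lambda\,\mathbb E\sum_{i\in R}\big[\Psi(V_i^+)-\Psi(V_i)\big], \tag{7}$$
where $R$ is the sampled set. Indeed, the change in $\sum_i\Psi(V_i)$ over a unit interval is integrable, so it has mean zero by stationarity. Poisson arrivals see the stationary law.

Let $X_e$ be an independent variable with density $\bar F(x)/\mu$. For a sample $Y_1,\dots,Y_r$, let $Y_I$ be a uniformly chosen one of its $k$ smallest values.

In FJ, take $\varphi(z)=\mathbf 1\{z>t\}-\bar F(t)$. Then $\Psi'(v)=\bar F(t-v)-\bar F(t)$, which vanishes at $v=0$. Since $\varphi$ is nondecreasing, (6) gives
$$\int_0^\infty\delta_u(x)\varphi(T+x)\,dx\ge\int_0^\infty\big[\delta_u(t+x)-\bar F(t)\delta_u(x)\big]dx\ge0.$$
Canceled tasks therefore contribute at most zero in (5). With $Z=V+X$, equation (7) yields
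$$\Pr(Z>t)\le(1-\rho)\bar F(t)+\rho\Pr(Z_I+X_e>t). \tag{8}$$

In EC, taking $\Psi(v)=(v-t)^+$ gives $\Pr(V>t)=\rho\Pr(V_I+X_e>t)$. For $k=1$, the limit of this identity is the equation of [8]. Adding an independent $X$, we obtain
$$\begin{aligned}\Pr(Z>t)&=(1-\rho)\bar F(t)+\rho\Pr(V_I+X+X_e>t)\\&\ge(1-\rho)\bar F(t)+\rho\Pr(Z_I+X_e>t).\end{aligned} \tag{9}$$
The inequality holds because, after sorting, the $k$ smallest $Z_i$ are no larger than the $Z_i$ of the $k$ least loaded servers.

**The limit.** Let $G$ and $G_*$ be the limiting tails of $Z$ in FJ and EC. For an i.i.d. sample with tail $G$, we have $\Pr(Z_I>s)=\beta(G(s))$, where
$$\beta(u)=\tfrac1k\,\mathbb E\big(\mathrm{Bin}(r,u)-r+k\big)^+.$$
This function is nondecreasing and has Lipschitz constant $r/k$. Pass to the limit in (8) and (9), and subtract. Since the density of $X_e$ is at most $1/\mu$,
$$G(t)-G_*(t)\le\frac{\rho r}{k\mu}\int_0^t\big(G(s)-G_*(s)\big)^+ds.$$
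Gronwall's inequality gives $G\le G_*$.

Now $T^{FJ}_\infty$ is the $k$th smallest of $r$ independent variables with tail $G$. The latency $T^{EC}_\infty$ is the maximum of $k$ out of $r$ independent variables with tail $G_*$, so it is at least their $k$th smallest. The theorem follows. ∎

## APPENDIX C. PROOFS FOR THE COUNTEREXAMPLES

*Proof of Theorem 5.* Put $m=n-3$, and call servers $4,\dots,n$ the *pack*. Let $X$ equal $E$ or $\varepsilon E$ with equal probability, where $E$ is a unit exponential.

The policy acts when server 3 finishes its task of job 1. It discards that server's task of job 2 if all of the following hold:

- The time is between $1$ and $2$.
- Servers 1 and 2 have finished their tasks of jobs 1 and 2, but not of job 3.
- No pack server has finished its task of job 1.

First take $\varepsilon=0$. Condition on this event, which has positive probability, and reset the clock to zero. The remaining times of the running tasks are independent unit exponentials. Under both policies, job 1 leaves at a time $\tau$ that is exponential with rate $m$. Let $N_2$ and $N_3$ count the pack's zero service times for jobs 2 and 3.

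If $N_2\ge2$, job 2 leaves at time $\tau$ under both policies. Discarding only lets server 3 start job 3 earlier, so it cannot hurt. Suppose in addition that:

- $N_3=3$, and the pack's other service times for job 3 exceed $1/m$;
- $1/m<\tau<2/m$, and the remaining times at servers 1 and 2 exceed $3/m$;
- $X_{3,2}>2/m$ and $1/(2m)<X_{3,3}<1/m$.

Then job 3 leaves at $\tau$ with discarding, and at $\tau+X_{3,3}$ without it. These conditions have probability at least $c\binom m3 2^{-m}/m$, for a constant $c>0$ and all large $m$. The expected gain is therefore at least $c'm2^{-m}$, for a constant $c'>0$.

The event $N_2\le1$ has probability $(m+1)2^{-m}$. On this event, the pack alone finishes all remaining work in conditional mean time $O(1/m)$. The expected loss is thus $O(2^{-m})$, and the gain exceeds it for large $m$.

Fix such an $m$ and let $\varepsilon\downarrow0$. The discard decision converges almost surely, because the boundary of its defining event has probability zero at $\varepsilon=0$. Under either decision, departure times are continuous in the service times and bounded by their sum. By dominated convergence, the strict improvement persists for small $\varepsilon>0$. ∎

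*Proof of Theorem 6.* Fix an integer $m>2K$, and put $n=2s$. Give $m$ jobs at time zero to an empty $(2s,s,s,1)$ system, and let $U$ be the time at which it empties.

First let $X\equiv1$. Then $U\le m$. Moreover, $U=1$ if every job samples a server that no earlier job sampled. As $s\to\infty$, the fraction of servers missed by the first $j$ jobs converges in probability to $2^{-j}$, for each fixed $j$. Hence $\Pr(U=1)\to1$, and we can fix $s\ge2$ with $\mathbb EU<2$.

Now let $X=1$ with probability $1-\varepsilon$, and $X=M=\varepsilon^{-(s-1/2)}$ otherwise. The time $U$ is at most the sum, over jobs, of each job's smallest service time. So $\mathbb EU$ increases by at most $m^2s\varepsilon+mM\varepsilon^s$, which tends to zero with $\varepsilon$. Also, $\mathbb EX_{1:s-1}\ge\varepsilon^{-1/2}$. Choose $\varepsilon$ so that
$$\mathbb EU<2,\qquad \mathbb EX_{1:s-1}\ge s.$$

For (2), we use the block argument of Baccelli and Foss [12]. Hold each block of $m$ jobs until it has fully arrived and the previous block has left. By monotonicity of (1), this can only increase latency. The blocks form a GI/G/1 queue with bounded service time $U$ and mean interarrival time $m/K>2>\mathbb EU$. Its mean latency is finite.

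For (1), first suppose $r<s$. Each job uses at least the smallest of its $r$ retained service times, so throughput is at most $n/\mathbb EX_{1:s-1}\le2$.

Now suppose $r\ge s$. If a server is working on a job, it has passed over every earlier job still present. Each of those jobs therefore has $r$ running tasks. Three jobs in service would need at least $2r+1>n$ servers. At most two jobs are thus in service at once, each for at least one time unit, and throughput is again at most $2$. ∎
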